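# A Cube-Root Approximation for the Retail Planning Problem Under Demand Uncertainty

Claude

*Autonomous unpublished manuscript*

We study how well one can plan a retail supply chain with capacitated suppliers, setup costs in both production and distribution, and newsvendor costs at the stores. Let $I$ be the number of suppliers, and let $\sigma>0$ be the unavoidable cost of mismatching supply and demand, as a share of the value of demand. We give a randomized algorithm that always returns a feasible plan, with expected cost within a factor $O(\min\{(I/\sigma)^{1/3},1/\sigma\})$ of a lower bound that it also computes. Costs may be arbitrary nonnegative numbers, and the factor does not depend on the number of stores or products. The running time is polynomial when demands have explicitly listed finite supports and a bounded number of suppliers require a minimum throughput. Under the Small-Set Expansion Hypothesis, we show that this factor is optimal up to a power of $\log(1/\sigma)$, for every $I\ge2$ and all small $\sigma$. Without minimum throughputs, we also obtain guarantees for piecewise-linear concave costs and for networks with stockless distribution centers.

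*Key words:* retailing; facility location; stochastic demand; approximation algorithms; hardness of approximation

## 1. Introduction

A retailer that sells its own brands pays three kinds of fixed charges before any merchandise reaches a store. It pays to engage a supplier, to start each product at that supplier, and to open each shipping lane from that supplier to a demand zone. Capacity is limited, and stock must be committed before demand is known. Georgiadis and Rajaram (2013) combined these decisions in the retail planning problem (RPP). They showed that it is strongly NP-hard, and they proposed a heuristic with an average gap of 3.4% on their test instances. Their study leaves open how good a plan can be guaranteed, and which features of the supply chain determine this.

We answer both questions in terms of two parameters. The first is the number of suppliers $I$. The second measures demand uncertainty. Let $W$ be total expected demand, with each unit valued at the sum of its understock and overstock costs. The *mismatch share* $\sigma$ is the newsvendor cost that would remain if supply were free and unlimited, divided by $W$. Define
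$$R(I,\sigma)=\min\{(I/\sigma)^{1/3},\,1/\sigma\}.$$

Theorem 1 gives a randomized $O(R(I,\sigma))$-approximation algorithm. More precisely, its expected cost exceeds that of any feasible plan with setup cost $F$ by at most $O((IF^2W)^{1/3})$. All capacities and minimum throughputs are respected exactly. The algorithm is polynomial for finitely supported demands and any number of suppliers, provided that only a bounded number of them have a minimum throughput. Theorem 2 shows, under the Small-Set Expansion Hypothesis, that the ratio cannot be improved by more than a power of $\log(1/\sigma)$ when $I\ge2$ and $\sigma$ is small.

The main difficulty is that a shipment needs a product setup and a lane setup at the same time. Random selection of both leaves some stores with too much stock and others with too little, and the resulting loss is of the order of a standard deviation. Shifting the remaining shipments to absorb these fluctuations reduces the loss to the order of a variance, but it may overload the suppliers that absorb them. We select setups and shift shipments together so that no supplier is overloaded. A strengthened linear program then lets us do this economically when there are many suppliers.

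Three managerial insights follow. First, for a given supplier base and mismatch share, adding stores and products does not weaken the guarantee. Second, better forecasts lower the unavoidable cost, so they leave less room for errors in the setup decisions. Third, supplier selection is not the only source of difficulty. Our hardness result already holds with two suppliers that cost nothing to engage.

This study belongs to the literature on integrated supply chain design (Geoffrion and Graves 1974, Shen et al. 2003). Approximation guarantees are known for several of its components. Capacitated facility location with one product and metric costs has constant-factor algorithms (Pál et al. 2001, An et al. 2017), and Aardal and Le Bodic (2014) treat variants in which demand may be rejected. Shmoys et al. (2004) allow product setups in a metric model without capacities. Covering pairs by two setups at a common site, again without capacities, is the problem studied by Cohen et al. (2003). With identical capacitated sites, it becomes balanced edge partitioning (Bourse et al. 2014).

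The closest algorithmic result is that of Chen et al. (2025) for single-product fixed charge transportation. They show that this problem is at least as hard to approximate as directed Steiner tree. They also obtain a cost factor of $O(1/\epsilon)$ when each demand may be missed by a fraction $\epsilon$. Our Proposition 2 bounds the aggregate value lost, which is a weaker requirement. It allows many products and all three fixed charges, and its factor on setup costs is $O(\sqrt{I/\epsilon})$. To our knowledge, no approximation ratio has been published for the RPP itself.

We draw on several earlier ideas. Guarantees that depend on the cost structure of a benchmark solution follow Feige et al. (2013). Oversampling both ends of a pair is used for label cover by Charikar et al. (2011). Our rounding combines the constraint dropping of Beck and Fiala (1981) with the nearly uncorrelated steps of Bansal and Garg (2017) and Bansal (2019). The hardness proof starts from a theorem of Raghavendra et al. (2012). Its closest relative is the densest subgraph bound of Ghoshal and Lee (2022), which concerns one dense set where we need many disjoint ones.

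Section 2 states the model, and section 3 derives the lower bound. Section 4 gives the algorithm and its extensions. Section 5 proves the hardness result, and section 6 concludes.

## 2. Model Formulation

We use the model of Georgiadis and Rajaram (2013).

**Indices:**

- $i,j,k$: Suppliers, demand zones, and products, numbering $I$, $J$, and $K$.

**Parameters:**

- $f_i,d_{ik},e_{ij}$: Setup costs of supplier $i$, of the production *line* $(i,k)$, and of the shipping *lane* $(i,j)$.
- $c_{ijk},\alpha_{ijk}$: Cost incurred and capacity used per unit of product $k$ sent from $i$ to $j$.
- $L_i\le U_i$: Minimum throughput and capacity of supplier $i$.
- $h_{jk},p_{jk}$: Unit overstock and understock costs.
- $\xi_{jk}\ge0$: Random demand for product $k$ in zone $j$.

**Decision variables:**

- $x_{ijk}\ge0$: Shipments, which determine the inventory levels $y_{jk}=\sum_i x_{ijk}$.

All data are nonnegative rationals, with $\alpha_{ijk}>0$ and $U_i>0$. Each demand distribution is given as a finite list of values and probabilities.[1]

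A plan $x$ is *feasible* if the throughput $\sum_{j,k}\alpha_{ijk}x_{ijk}$ of every supplier is zero or lies in $[L_i,U_i]$. Its *setup cost* $F(x)$ is the total cost of the suppliers, lines, and lanes that it uses. Its *operating cost* is
$$V(x)=\sum_{i,j,k}c_{ijk}x_{ijk}+\sum_{j,k}S_{jk}(y_{jk}),$$
where, omitting the subscripts $jk$,
$$S(y)=h\,\mathbb E(y-\xi)^++p\,\mathbb E(\xi-y)^+=p\,\mathbb E\xi+hy-(p+h)\,\mathbb E\min\{y,\xi\}.\tag{1}$$
The problem is
$$\text{(RPP)}\qquad Z_P=\min\{Z(x):x\text{ feasible}\},\qquad Z(x)=F(x)+V(x).$$

The value of demand and the mismatch share are
$$W=\sum_{j,k}(p_{jk}+h_{jk})\,\mathbb E\xi_{jk},\qquad \sigma=\frac1W\sum_{j,k}\min_{y\ge0}S_{jk}(y),$$
and we assume $W>0$. For example, suppose that $p_{jk}=h_{jk}$ and that every demand is 20% above or below its mean with equal probability. Then $\sigma=0.1$. Every plan satisfies $V(x)\ge\sigma W$, and the empty plan is feasible and costs at most $W$. Throughout, $O(\cdot)$ hides only absolute constants.

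## 3. Decomposition and Lower Bounds

We need a stronger bound than the one obtained by dualizing the constraints $y_{jk}=\sum_ix_{ijk}$, which can fall short by a factor of order $1/\sigma$ even with one supplier.[2] We first decompose the RPP into packing problems, and then we relax each of them.

Fix a pair $(j,k)$. Let $t_1<t_2<\cdots$ be the positive values of $\xi_{jk}$, and let $t_0=0$. Associate with each $t_s$ a *lot* $\ell$ with size and value
$$b_\ell=t_s-t_{s-1},\qquad r_\ell=(p_{jk}+h_{jk})\,b_\ell\Pr(\xi_{jk}\ge t_s).$$
The values of all lots sum to $W$. Value per unit decreases along the lots of a pair. Hence $(p+h)\mathbb E\min\{y,\xi\}$ is the largest value obtainable by filling these lots fractionally with at most $y$ units, and filling them in order attains it.

A *configuration* $\tau$ specifies, for each supplier with $L_i>0$, either that it is dropped or a pair $(j,k)$ called its *outlet*. Let $\lambda_i=(c_{ijk}+h_{jk})/\alpha_{ijk}$, evaluated at the outlet. Each supplier that is not dropped is replaced by two *sources*:

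- A regular source has capacity $U_i-L_i$ and unit costs $c_{ijk}+h_{jk}$.
- A committed source has capacity $L_i$ and unit costs $(c_{ijk}+h_{jk}-\lambda_i\alpha_{ijk})^+$.

Sources of zero capacity are omitted, so there are at most $n=2I$ sources. Each pays for its own copy of the supplier's setups.

An *arc* $a$ joins a source to a lot $\ell$. Its flow $\theta_a$ is the fraction of the lot that the source fills. Its *margin* $g_a$ is $r_\ell$ minus $b_\ell$ times the unit cost. We delete arcs of nonpositive margin, so that $0<g_a\le r_\ell$. Let $\alpha_a$ be $\alpha_{ijk}b_\ell$ divided by the capacity of the source. For a set $G$ of arcs, write
$$\theta(G)=\sum_{a\in G}\theta_a,\qquad \operatorname{load}(G)=\sum_{a\in G}\alpha_a\theta_a .$$
We identify lots and sources with their sets of arcs. An *allocation* is a vector $\theta\ge0$ in which every lot has flow at most 1 and every source has load at most 1. Let $F(\theta)$ be the cost of the setups that it uses.

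Finally, let $F_\tau$ be the cost of the setups needed to ship to the outlets, and let
$$Z_\tau=\sum_{j,k}p_{jk}\mathbb E\xi_{jk}+\sum_{i\text{ with an outlet}}\lambda_iL_i .$$

**Lemma 1.** *(i) Every allocation $\theta$ for a configuration $\tau$ yields a feasible plan $x$ with $F(x)\le F_\tau+F(\theta)$ and $V(x)\le Z_\tau-g\cdot\theta$.*

*(ii) For every feasible plan $x$, there are a configuration $\tau$ and an allocation $\theta$ with $F_\tau\le F(x)$, $F(\theta)\le2F(x)$, and $Z_\tau-g\cdot\theta\le V(x)$.*

*Proof.* For (i), ship $b_\ell\theta_a$ units on each arc, and use the remaining capacity of each committed source to ship to its outlet. This plan is feasible. Suppose a committed source ships $q_{jk}$ on its arcs. Including the outlet shipment, it contributes
$$\sum_{j,k}(c_{ijk}+h_{jk}-\lambda_i\alpha_{ijk})q_{jk}+\lambda_iL_i$$
to $\sum(c+h)x$. This is at most $\lambda_iL_i$ plus the cost of $q$ at the source's unit costs. The last terms of (1) deduct at least $\sum_\ell r_\ell\theta(\ell)$ in total, which proves the bound on $V(x)$.

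For (ii), drop the unused suppliers with $L_i>0$. For each used one, choose an outlet that minimizes $(c_{ijk}+h_{jk})/\alpha_{ijk}$ among the pairs it serves. Then $F_\tau\le F(x)$, and taking positive parts does not change its committed unit costs on these pairs. Split its shipments between its two sources so that the committed source is full. Now $\sum(c+h)x$ equals $\sum\lambda_iL_i$ plus the cost of all shipments at the sources' unit costs. Fill the lots of each pair in order, and discard both the excess and the flow on deleted arcs. Unit costs are nonnegative, so (1) gives $Z_\tau-g\cdot\theta\le V(x)$. Each setup is paid at most twice. □

We now fix $\tau$, a budget $B>0$, and an integer $\rho\ge1$, and set
$$\gamma=n/\rho,\qquad \epsilon=n/\rho^2 .$$
Delete every setup that costs more than $B$, together with its arcs. Call a remaining line or lane *expensive* if it costs more than $B/\gamma$, and *cheap* otherwise. An arc is *double* if both its line and its lane are expensive. We form four families of *groups* of arcs:

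1. The arcs of each source.
2. The non-double arcs of each expensive line or lane. In addition, the arcs shared by an expensive line and an expensive lane form a *double group*.
3. The arcs of each cheap line.
4. The arcs of each cheap lane.

Groups in the same family are disjoint, and each group lies within one source. A double group has price $\kappa_G=d_{ik}+e_{ij}$ and weight $\omega_G=1/\gamma$. Any other group has the cost of its setup as its price, and weight 1. Buying all groups that contain an arc pays for all of its setups.

Let $\Pi_\tau(B,\rho)$ be the maximum of $g\cdot\theta$ over allocations $\theta$ and variables $u_G\ge0$ that satisfy
$$\theta(G\cap\ell)\le u_G,\qquad \operatorname{load}(G)\le u_G\qquad\text{for all }G,\ell,\tag{2}$$
$$\sum_G\omega_G\kappa_Gu_G\le2B,\tag{3}$$
$$\sum_{G\text{ in family 2}}\operatorname{load}(G)\le\gamma.\tag{4}$$
This is a linear program of polynomial size.

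We let $B$ range over zero and the powers of two between the smallest positive setup cost and four times the sum of all setup costs. A pair $(\tau,B)$ is *admissible* if $B\ge F_\tau$. For $B>0$, put
$$\rho_B=\lceil(nW/B)^{1/3}\rceil,\qquad V_{\tau,B}=Z_\tau-\Pi_\tau(B,\rho_B).$$
Let $V_{\tau,0}$ be $Z_\tau$ minus the largest margin of an allocation that uses only free setups. Define
$$LB=\min\{V_{\tau,B}+B/4:(\tau,B)\text{ admissible}\}.$$

**Proposition 1.** *Every allocation with $F(\theta)\le B$ satisfies $g\cdot\theta\le\Pi_\tau(B,\rho)$. Every feasible plan $x$ has an admissible pair with*
$$V_{\tau,B}\le V(x),\qquad B\le4F(x).\tag{5}$$
*Moreover, $V_{\tau,B}\ge\sigma W$ for every pair, so $\sigma W\le LB\le Z_P$.*

*Proof.* Set $u_G=1$ if $\theta$ uses $G$, and $u_G=0$ otherwise. Then (2) holds. The allocation uses at most $\gamma$ expensive setups. These belong to at most $\gamma$ sources, which gives (4). Each expensive setup appears in at most $\gamma$ of the double groups used, so the double groups contribute at most $B$ to (3). The other groups also contribute at most $B$.

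To obtain (5), apply Lemma 1(ii) and choose $B\in[2F(x),4F(x)]$. Finally, Lemma 1(i) turns an optimal solution of the linear program into a plan with operating cost at most $V_{\tau,B}$. Hence $V_{\tau,B}\ge\sigma W$. □

Constraint (4) expresses that a plan within budget can afford expensive setups at only a few sources. The rounding will therefore have to control only a few capacities while it decides on those setups.

## 4. Rounding and Upper Bounds

We first show how to round one family of groups, and then apply this procedure to the four families in turn.

### 4.1. Rounding One Family of Setups

**Lemma 2.** *Let $\theta\ge0$ be a flow on a set $A$ of arcs, with $\theta(\ell)\le s_\ell$ for every lot. Let disjoint groups $G\subseteq A$ be given, each within one source, with numbers $P_G\in(0,1)$ such that $\operatorname{load}(G)/P_G\le\beta$. Let $m$ linear functions of the flow, with nonnegative coefficients, be designated as protected. In polynomial time[3] one can sample numbers $X_G\in[0,1]$ and a flow $\theta'\ge0$ on $A$ such that:*

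*(a) $\mathbb EX_G=P_G$, and at most $8m$ of the $X_G$ are fractional.*

*(b) $\theta'_a\le2\theta_aX_G/P_G$ for $a\in G$, and $\theta'_a\le2\theta_a$ for arcs in no group.*

*(c) $\theta'(\ell)\le s_\ell$ for every lot, and no protected function increases.*

*(d) The new load of each source is at most twice its old load plus $12\beta$.*

*(e) $\mathbb E[g\cdot\theta']\ge g\cdot\theta-459\nu$, where*
$$\nu=\sum_{\ell:s_\ell>0}\frac{r_\ell}{s_\ell}\sum_G\frac{\theta(G\cap\ell)^2}{P_G}.$$

*Proof.* Ignore lots with $s_\ell=0$. Add to every other lot a dummy arc that brings its flow to exactly $s_\ell$. Dummy arcs have no margin, source, or group. To *abandon* a lot means to set its flows permanently to zero. This loses at most $r_\ell s_\ell$ in margin and increases no protected function. The lots not abandoned are *live*.

*Splitting the groups.* Assign each group to one of two halves by an independent fair coin. Abandon a lot if either half carries more than $2s_\ell/3$ of its flow. The flow of each half has mean at most $s_\ell/2$ and variance $\frac14\sum_G\theta(G\cap\ell)^2$, and the two deviations from the mean are opposite. By Chebyshev's inequality, the lot is abandoned with probability at most $9\sum_G\theta(G\cap\ell)^2/s_\ell^2$. The expected loss is at most $9\nu$.

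*Absorbing fluctuations.* We make one pass for each half. Let $\bar\theta$ be the flow at the start of a pass. Call an arc *active* if its group is in the current half, and *passive* otherwise. The variables $X_G$ of this half start at $P_G$. With the sum taken over this half, define
$$\Delta_\ell=\sum_G\bar\theta(G\cap\ell)\,(X_G/P_G-1).$$
As $X$ changes, an active arc of a live lot carries $\bar\theta_aX_G/P_G$. A passive arc carries $\bar\theta_a(1-\Delta_\ell/\bar s_\ell)$, where $\bar s_\ell$ is the lot's passive flow at the start of the pass. Thus every live lot keeps total flow $s_\ell$, and its flows are affine in $X$. When $|\Delta_\ell|$ reaches $s_\ell/12$, we abandon the lot and freeze $\Delta_\ell$.

In the first pass $\bar s_\ell\ge s_\ell/3$, so passive flows are multiplied by a factor in $[3/4,5/4]$. The second half then carries at most $5s_\ell/6$. In the second pass, therefore, $\bar s_\ell\ge s_\ell/6$ and the factor lies in $[1/2,3/2]$. All flows stay nonnegative, and (b) follows from $(5/4)(3/2)<2$.

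*Choosing a direction.* Let $N$ be the number of fractional variables in the current half. The pass ends when $N\le4m$. Otherwise, let $E\subseteq\mathbb R^N$ be the space of changes to these variables that preserve:

- every protected function; and
- the *nominal load* of every source with at least four fractional variables in this half. This is $\sum_GX_G\operatorname{load}(G)/P_G$, summed over the source's groups, with loads evaluated at the original $\theta$.

There are fewer than $N/2$ equations, so $\dim E>N/2$. For $\delta\in\mathbb R^N$, define
$$Q(\delta)=\sum_{\ell\text{ live}}\frac{r_\ell}{s_\ell}\Big(\sum_G\frac{\bar\theta(G\cap\ell)}{P_G}\delta_G\Big)^2,\qquad D(\delta)=\sum_GD_G\delta_G^2,$$
where $D_G=\sum_\ell (r_\ell/s_\ell)\,\bar\theta(G\cap\ell)^2/P_G^2$.

We claim that some nonzero $\delta\in E$ has $Q(\delta)\le2D(\delta)$. Otherwise $Q-2D$ is positive definite on $E$, and it remains so after every $D_G$ is increased slightly. In the coordinates $\sqrt{D_G}\,\delta_G$, the form $Q$ is then positive semidefinite with diagonal entries at most 1. Its trace is at most $N$, yet its restriction to $E$ has trace greater than $2\dim E>N$. This is impossible. Symmetric Gaussian elimination on $E$ finds such a $\delta$.

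*Moving.* Consider the longest segment through $X$ in direction $\delta$ on which all variables stay in $[0,1]$ and $|\Delta_\ell|\le s_\ell/12$ for every live lot. Move to one of its endpoints, with probabilities chosen so that the step $t\delta$ has mean zero. Each move makes a variable integral or abandons a lot, so the pass terminates. Properties (a) and (c) follow.

The nominal load of a source is constant during a pass until at most three of its variables in that half are fractional. After that, it rises by at most $3\beta$. Over both passes it rises by at most $6\beta$, and (d) follows from (b).

*Bounding the loss.* Moves preserve the expected margin, so only abandoned lots matter. Consider
$$\Psi=\sum_\ell\frac{r_\ell}{s_\ell}\Delta_\ell^2+2\sum_GD_GX_G(1-X_G).$$
A move changes $\Psi$ in expectation by $\mathbb E[t^2]\,(Q(\delta)-2D(\delta))\le0$. At the start of the pass, $\Psi\le2\sum_GD_GP_G$. Each lot abandoned during the pass contributes $r_\ell s_\ell/144$ to the final value of $\Psi$. The expected loss in the pass is thus at most $288\sum_GD_GP_G$. Since $\bar\theta\le5\theta/4$ on active arcs, the two passes together lose at most $288(25/16)\nu=450\nu$ in expectation. This proves (e). □

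### 4.2. Linear Programming-Based Algorithm

Given a solution of (2)–(4), define
$$P_G=\min\{1,\rho\,\omega_Gu_G\}.$$
A group is *light* if $0<P_G<1$. For the other groups we set $X_G=P_G$. Groups with $P_G=0$ carry no flow. When Lemma 2 is applied to a subset of the arcs, the remaining flows are left unchanged.

**Algorithm 1. Rounding the Linear Program**

- **Step 1.** If $\gamma\le1$, buy all sources and go to Step 3, since family 2 is empty. Otherwise, apply Lemma 2 to the light groups of family 1 and their arcs. Let $s_\ell$ be their total flow in lot $\ell$, and protect nothing. For each such source $G$, multiply $u_H$ by $2X_G/P_G$ for all its groups $H$ in families 2–4, and recompute $P_H$.
- **Step 2.** Apply Lemma 2 to the light groups of family 2 and their arcs. Let $s_\ell$ be their total flow in lot $\ell$. Protect a source's load on these arcs if it exceeds $\epsilon$. Afterwards, divide all flows by $1+14\epsilon$.
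- **Step 3.** Apply Lemma 2 to all arcs, with $s_\ell=1$ and the light groups of family 3. Protect the load of every source.
- **Step 4.** Repeat Step 3 with family 4. Buy every group with $X_G>0$.

**Proposition 2.** *Let $\rho^2>n$. Starting from an optimal solution of (2)–(4), Algorithm 1 returns an allocation $\hat\theta$ with*
$$\mathbb EF(\hat\theta)\le54\rho B,\qquad \mathbb E[g\cdot\hat\theta]\ge\Pi_\tau(B,\rho)-O(\epsilon W).$$

*Proof.* We begin with Steps 1 and 2, which round only when $\gamma>1$. In that case every light group satisfies
$$u_G/P_G=1/(\rho\omega_G)\le\gamma/\rho=\epsilon .$$
By (2) and the choice of $s_\ell$, Lemma 2 applies in either step with $\beta=\epsilon$ and $\nu\le\epsilon W$.

After Step 1, property (b) bounds the load of a rounded source by $2u_G/P_G=2/\rho\le1$. The flow is therefore an allocation. Property (b) also shows that (2) holds for families 2–4 with the updated variables. By (a), these families contribute at most $4B$ in expectation to the left side of (3), and the left side of (4) has expectation at most $2\gamma$.

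It follows that Step 2 protects at most $2\gamma/\epsilon=2\rho$ sources in expectation. By (d), an unprotected source ends with load at most $14\epsilon$ on the arcs being rounded. Dividing by $1+14\epsilon$ thus restores an allocation, and loses at most $14\epsilon W$. Steps 3 and 4 maintain an allocation by (c).

Next, we bound the loss in Steps 3 and 4. Condition on the outcome of Step 1, and let $\theta^1$ be the flow at that point. Consider an arc $a$ with $\theta^1_a>0$ in a light group $G$ of family 3 or 4. The arc is not double. It therefore lies in exactly one other group $H$ of families 2–4, and $\omega_G=\omega_H=1$. By (2),
$$\theta^1_a\le P_G/\rho\qquad\text{and}\qquad\theta^1_a\le P_H/\rho.\tag{6}$$
When $P_H=1$, the second inequality follows from the first.

At most two applications of Lemma 2 occur between Step 1 and the rounding of $G$. By (b), the flow on $a$ is then at most $4\theta^1_aY$. Here $Y=X_H/P_H$ if $H$ has already been rounded, and $Y=1$ otherwise. In both cases $\mathbb EY^2\le1/P_H$. The arc $a$ is the only arc of $G$ in its lot $\ell$, so by (6) its expected contribution to $\nu$ is at most
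$$16\,r_\ell\frac{(\theta^1_a)^2}{P_GP_H}\le\frac{16\,r_\ell}{\rho^2}.\tag{7}$$
A lot has at most $n$ arcs. Hence $\mathbb E\nu\le16\epsilon W$ in each of these steps, and (e) gives the bound on the margin.

Finally, (b) implies that an arc with positive final flow lies only in bought groups. The sources cost at most $2\rho B$ in expectation. This follows from (3) if $\gamma>1$, and from $nB\le\rho B$ otherwise. Over families 2–4, we have $\mathbb E\sum_G\kappa_GX_G\le4\rho B$. It remains to pay for the groups with fractional $X_G$. Step 2 leaves at most $16\rho$ of them in expectation, each of price at most $2B$. Steps 3 and 4 leave at most $16n$, each of price at most $B/\gamma=\rho B/n$. The total is at most $(2+4+32+16)\rho B$. □

We can now establish the main result.

**Theorem 1.** *Suppose that $I_0$ suppliers have $L_i>0$. There is a randomized algorithm, with running time $(JK+1)^{I_0}$ times a polynomial in the input length, that computes $LB\le Z_P$ and a feasible plan $\hat x$ such that*
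$$\mathbb EZ(\hat x)\le V(x)+O\big((I\,F(x)^2\,W)^{1/3}\big)\quad\text{for every feasible plan }x.\tag{8}$$
*If $\sigma>0$, then $\mathbb EZ(\hat x)\le O(R(I,\sigma))\,LB$.*

*Proof.* There are $(JK+1)^{I_0}$ configurations and polynomially many budgets. For each admissible pair we construct a plan with expected cost at most
$$V_{\tau,B}+O\big((nB^2W)^{1/3}\big),\tag{9}$$
and we return the cheapest among these plans and the empty plan.

If $B=0$, apply Lemma 1(i) to the allocation that defines $V_{\tau,0}$. If $B>0$ and $\rho_B^2\le n$, then $W\le(nB^2W)^{1/3}$, so the empty plan satisfies (9). Otherwise, apply Proposition 2 with $\rho=\rho_B$, followed by Lemma 1(i). In this case
$$F_\tau\le B\le\rho B\le2(nB^2W)^{1/3},\qquad \epsilon W\le(nB^2W)^{1/3},$$
and (9) follows.

Combining (9) with (5) gives (8). For the pair that attains $LB$, we have $V_{\tau,B}\le LB$, $B\le4LB$, and $W\le LB/\sigma$. Thus (9) is $O((I/\sigma)^{1/3})LB$. The empty plan costs at most $LB/\sigma$. □

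The running time for (8) cannot be made polynomial in $I_0$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. To see this, take an instance of exact cover by 3-sets. Use one product, no setup costs, and a zone with demand 1 and $p=h=1$ for each element. For each set, create a supplier with $L_i=U_i=3$ and $\alpha=1$ that ships at no cost to its three zones and at unit cost 1 elsewhere. Then $Z_P=0$ exactly when an exact cover exists, and (8) requires an optimal plan.

### 4.3. Concave Costs and Distribution Centers

Georgiadis and Rajaram (2013) propose nonlinear costs, further echelons, and side constraints as directions for research. The algorithm covers a version of each.

In the *concave model*, every line and lane offers finitely many *tariffs*, each consisting of a nonnegative fixed charge and a nonnegative unit charge. A line or lane in use pays the cheapest tariff for its volume. This describes every nondecreasing piecewise-linear concave cost that vanishes at zero volume.

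In the *network model*, the index $i$ denotes a route through plants and distribution centers that hold no stock. A setup may be shared by a set of routes and is charged once. It is triggered by any shipment on these routes, by shipments of one given product on them, or by shipments to one given zone on them. The plan must also satisfy $m$ upper bounds on linear functions of $x$ with nonnegative coefficients, such as capacities of shared facilities.

**Corollary 1.** *Let $\sigma>0$ and $L_i=0$ for all $i$. Randomized polynomial-time algorithms achieve expected approximation ratios of $O(R(I,\sigma)\log(2/\sigma))$ in the concave model and $O(I(I+m+\sigma^{-1/3}))$ in the network model.*

*Proof.* In the concave model, the empty plan suffices if $n\ge\sigma^{-2}$. Otherwise, take $\rho=\lceil(n/\sigma)^{1/3}\log_2(2/\sigma)\rceil$, so that $\rho^2>n$ and $\gamma<\rho$. Round positive fixed charges up to powers of two, which at most doubles the optimum, and delete dominated tariffs. Treat each tariff as a setup. Let an arc specify a line tariff and a lane tariff, whose unit charges enter its margin. Proposition 1 and the analysis of Steps 1 and 2 carry over, and each line or lane has $O(\log\rho)$ expensive tariffs.

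Immediately after Step 1, list the cheap tariffs of each line or lane by decreasing fixed charge. Let $Y_1\le Y_2\le\cdots$ be the partial sums of their variables $u_G$. Delete the flow on tariffs with $Y\le\rho^{-2}$. By (2), this loses at most $2\epsilon W$ in total. Put each remaining tariff in class 0 if $Y>1/2$, and in class $s\ge1$ if $2^{-s-1}<Y\le2^{-s}$. Move the flow of class $s$ to its first tariff, give that tariff $u_G=2^{-s}$, and remove the others. This preserves (2) and cannot lower the margin.

The tariffs that occupy the interval $(2^{-s-2},2^{-s-1}]$ of partial sums cost at least as much as the first tariff of class $s$. These intervals are disjoint, so $\sum\kappa_Gu_G$ grows by a factor of at most 4. Each line or lane now has at most $T=O(\log\rho)$ tariffs. A lot has at most $nT^2$ arcs, and a cheap group contains at most $T$ of them. The Cauchy–Schwarz inequality and (7) give $\mathbb E\nu\le16T^3\epsilon W$ in Steps 3 and 4. For a suitable budget $B=O(Z_P)$, the expected cost is $O(\rho Z_P+T^3\epsilon Z_P/\sigma)$, which is the stated bound.

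In the network model, charge each route separately for every setup that it triggers. This never undercharges, and it multiplies setup costs by at most $I$. Add the $m$ constraints to the linear program. They are valid because the allocation in Lemma 1(ii) ships no more than the plan does. Take $\rho=n+m+\lceil\sigma^{-1/3}\rceil$, so that $\gamma\le1$, and protect these constraints in Steps 3 and 4. The fractional groups cost at most $16(n+m)B\le16\rho B$. For a suitable $B=O(IZ_P)$, the expected cost is $O(\rho IZ_P+\epsilon Z_P/\sigma)=O(\rho IZ_P)$. □

## 5. Hardness Results

Consider a weighted undirected graph on a vertex set $\Omega$, and let $\pi$ be the stationary distribution of its random walk. The *expansion* $\Phi(A)$ is the probability that one step leaves $A$, starting from $\pi$ conditioned on $A$.

The Small-Set Expansion Hypothesis (SSEH) is due to Raghavendra and Steurer (2010). It asserts that for every $\eta>0$ there is $\delta>0$ such that it is NP-hard to distinguish graphs in which some set of measure $\delta$ has expansion at most $\eta$ from graphs in which every such set has expansion at least $1-\eta$.

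We use Theorem 3.5 of Raghavendra et al. (2012). Under the SSEH, for every integer $q$ and all $\eta,\zeta>0$, it is NP-hard to distinguish the following cases:

- **Yes:** There are disjoint sets $A_1,\dots,A_q$ with $\pi(A_i)=1/q$ and $\Phi(A_i)\le\eta+o(\eta)$.
- **No:** Every set $A$ satisfies $\Phi(A)\ge\Gamma_\eta(\pi(A))-\zeta/\pi(A)$.

Here $\Gamma_\eta(s)=\Pr(N_2<z\mid N_1\ge z)$, where $N_1,N_2$ are standard normal with correlation $1-\eta/2$ and $\Pr(N_1\ge z)=s$.

We turn this into a statement about demand matrices by running the random walk. The mixing argument follows the spectral profile method of Goel et al. (2006).

**Lemma 3.** *There is an absolute integer constant $c_1\ge1$ with the following property. Fix $q\ge4$, and let $\chi=\lceil\log_2q\rceil^{-c_1}$. Given a probability distribution $\mu$ on $\Omega\times\Omega$ with both marginals $\pi$, it is NP-hard under the SSEH to distinguish:*

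- *Yes: There are disjoint sets $A_1,\dots,A_q$ with $\pi(A_i)=1/q$ and $\mu(A_i\times A_i)\ge\chi/q$.*
- *No: All sets $A,A'$ satisfy $\mu(A\times A')\le8\max\{\pi(A),1/q\}\max\{\pi(A'),1/q\}$.*

*Proof.* Let $q^{-2}\le s\le1/2$. Given $N_1\in[z,z+\sqrt\eta]$, the probability that $N_2<z$ is at least an absolute positive constant. The standard normal density at $z$ is at least a constant times $s\sqrt{\ln(1/s)}$. Hence $\Gamma_\eta(s)$ is at least a constant times $\sqrt{\eta\ln(1/s)}$ once $\eta$ is small in terms of $q$. Choose $\eta$ and then $\zeta$ small enough. We may then assume that $\Phi(A_i)\le2\eta$ in the Yes case, and that in the No case
$$\Phi(A)\ge c_0\sqrt{\eta\ln(1/\pi(A))}\qquad\text{whenever }q^{-2}\le\pi(A)\le1/2,\tag{10}$$
for an absolute constant $c_0\in(0,1)$.

Let $M$ be the average of the identity and the transition matrix. It is self-adjoint on $L^2(\pi)$, with spectrum in $[0,1]$. Set
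$$t=\lceil32c_0^{-2}\eta^{-1}\ln\log_2q\rceil,\qquad \mu_{jk}=\pi_j(M^{2t})_{jk}.$$
In the Yes case, Jensen's inequality applied to the spectral decomposition of $M$ gives
$$\mu(A_i\times A_i)=\langle1_{A_i},M^{2t}1_{A_i}\rangle\ge(1-\eta)^{2t}/q\ge\chi/q$$
for a suitable $c_1$.

In the No case, consider a function $\psi$ with $0\le\psi\le q$, $\|\psi\|_1\le1$, and $N=\|\psi\|_2^2>8$. Let $\bar\psi=(\psi-N/4)^+$. Its support has measure at most $4/N$, and
$$\|\bar\psi\|_2^2\ge N-(N/2)\|\psi\|_1\ge N/2 .$$
Put $\varphi=c_0\sqrt{\eta\ln(N/4)}$, and let $(v,v')$ be a stationary step of the original walk. By (10), every subset $A$ of this support satisfies
$$\Pr(v\in A,\,v'\notin A)\ge\varphi\,(\pi(A)-q^{-2}).$$
Integrating over the level sets $\{\bar\psi^2>r\}$ for $0\le r\le q^2$ yields
$$\tfrac12\mathbb E|\bar\psi(v)^2-\bar\psi(v')^2|\ge\varphi(\|\bar\psi\|_2^2-1)\ge\tfrac12\varphi\|\bar\psi\|_2^2 .$$
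By the Cauchy–Schwarz inequality, $\mathbb E(\bar\psi(v)-\bar\psi(v'))^2\ge\varphi^2\|\bar\psi\|_2^2/4\ge\varphi^2N/8$. Truncation does not increase differences, so
$$N-\|M\psi\|_2^2\ge\langle\psi,\psi-M\psi\rangle=\tfrac14\mathbb E(\psi(v)-\psi(v'))^2\ge\varphi^2N/32 .$$
Thus, while $N>8$, applying $M$ multiplies $\ln(N/4)$ by at most $1-c_0^2\eta/32$. It also preserves the bounds on $\psi$ and $\|\psi\|_1$, and it never increases $N$.

Start from $\psi=1_A/\max\{\pi(A),1/q\}$, for which $N\le q$. By the choice of $t$, we obtain $\|M^t\psi\|_2^2\le8$. The No bound follows by applying the Cauchy–Schwarz inequality to $\mu(A\times A')=\langle M^t1_A,M^t1_{A'}\rangle$. □

**Theorem 2.** *Assume the SSEH. There are absolute constants $c,\sigma_0>0$ such that, for every fixed $I\ge2$ and rational $\sigma\in(0,\sigma_0]$, it is NP-hard to approximate the RPP within a factor*
$$R(I,\sigma)/\log^c(1/\sigma)$$
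*on instances with at most $I$ suppliers and mismatch share $\sigma$. This holds even when $L_i=f_i=c_{ijk}=0$ and $\alpha_{ijk}=p_{jk}=h_{jk}=1$.*

*Proof.* Set
$$m=\min\{I-1,\lfloor\sigma^{-2}\rfloor\},\qquad \Lambda=(m/\sigma)^{1/3},\qquad q=\lceil\Lambda^2\rceil .$$
Then $m\le q\le2\Lambda^2\le2\sigma^{-2}$ and $\Lambda\ge R(I,\sigma)/2$. Since $q\ge\sigma^{-2/3}$, a small enough $\sigma_0$ ensures $\chi q\ge16$.

Take $\mu$ from Lemma 3, and let both the zones and the products be copies of $\Omega$. The demand $\xi_{jk}$ equals $(1\pm2\sigma)\mu_{jk}$ with equal probabilities. Then
$$S_{jk}(y)=\max\{2\sigma\mu_{jk},|y-\mu_{jk}|\},$$
so $W=2$ and the mismatch share is $\sigma$. There are $m$ contract suppliers, each with capacity $\chi/q$ and setup costs
$$e_{ij}=(\sigma q/m)\,\pi_j,\qquad d_{ik}=(\sigma q/m)\,\pi_k .$$
One spot supplier has capacity $1-m\chi/q$ and no setup costs.

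In the Yes case, contract supplier $i$ opens the lanes and lines of $A_i$, at cost $2\sigma/m$. It ships its full capacity within $A_i\times A_i$, sending at most $\mu_{jk}$ to each pair. The spot supplier raises every inventory level to $\mu_{jk}$. The total cost is at most $4\sigma$.

In the No case, consider any feasible plan. Let $s_i$ be the measure of the zones served by contract supplier $i$ plus the measure of the products it makes. This supplier reaches pairs with total mean demand at most $8\max\{s_i,1/q\}^2$. Therefore
$$\sum_{j,k}\min\{y_{jk},\mu_{jk}\}\le1-\frac{m\chi}q+\sum_{i=1}^m\min\Big\{\frac\chi q,\,8\max\{s_i,1/q\}^2\Big\}.$$
Since $S_{jk}(y)\ge\mu_{jk}-\min\{y,\mu_{jk}\}$, the plan costs at least
$$\sum_{i=1}^m\Big[\frac{\sigma q}{m}s_i+\Big(\frac\chi q-8\max\{s_i,1/q\}^2\Big)^+\Big].$$
Let $s^*=\frac14\sqrt{\chi/q}\ge1/q$. The $i$th summand is at least $\chi/(2q)$ if $s_i\le s^*$, and at least $\sigma qs^*/m$ otherwise. Using $m=\sigma\Lambda^3$, we obtain
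$$Z_P\ge\min\Big\{\frac{m\chi}{2q},\frac{\sigma\sqrt{\chi q}}4\Big\}\ge\frac{\chi\sigma\Lambda}4 .$$
The two cases differ by a factor of at least $\chi\Lambda/16\ge\chi R(I,\sigma)/32$. Since $q\le2\sigma^{-2}$, this exceeds the stated factor for a suitable $c$. □

By Markov's inequality, and after enlarging $c$, the same bound applies to the expected cost of randomized algorithms unless the SSEH fails or $\mathrm{NP}\subseteq\mathrm{BPP}$. Under these assumptions, and up to powers of $\log(1/\sigma)$, there are two regimes. For $2\le I\le\sigma^{-2}$, the best ratio is $(I/\sigma)^{1/3}$. For larger $I$, no polynomial algorithm has a better worst-case ratio than the plan that stocks nothing.

## 6. Conclusions

We gave a randomized $O(\min\{(I/\sigma)^{1/3},1/\sigma\})$-approximation algorithm for the RPP, together with a lower bound that certifies it. The algorithm is polynomial for finitely supported demands and a bounded number of minimum throughputs. Under the SSEH, its ratio is optimal up to a power of $\log(1/\sigma)$ for $I\ge2$ and small $\sigma$.

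The analysis suggests two principles for planning. The few setups that are expensive relative to the budget should be chosen as line–lane pairs. The many cheap ones can be chosen separately, provided that the other shipments are adjusted to keep inventory levels and supplier loads in place.

Several questions remain. Our constants are large, and we have not tested the algorithm numerically, so the results concern worst-case growth rates. It would be valuable to close the logarithmic gap and to prove Theorem 2 without the SSEH. Finally, our hard instances use demand matrices in which each store favors its own products. Stronger guarantees may be possible when stores sell similar assortments.

## Notes

[1] Continuous distributions can be discretized. If each $\xi_{jk}$ is replaced by $\xi'_{jk}$ with $\mathbb E|\xi_{jk}-\xi'_{jk}|\le\delta\,\mathbb E\xi_{jk}$, the cost of every plan changes by at most $\delta W$.

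[2] This is the Lagrangian bound of Georgiadis and Rajaram (2013). It equals the continuous relaxation of their formulation, although they report it to be stronger. In the relaxed subproblem of a supplier, each setup variable can be set to the share of capacity that it supports. What remains is a linear objective over a simplex, whose vertices give integral setups. The fractional solution in their Lemma 1 belongs to the coupled problem, and not to this subproblem. For the gap, take $I=J=K=1$, $f=p=h=\alpha=1$, $L=0$, no other costs, and demand $1\pm2\sigma$ with equal probabilities. Then $Z_P=1$, while the relaxation is at most $2\sigma+1/U$ for $U\ge1$.

[3] Within a pass, the direction depends only on the data at the start of the pass and on which lots are live and which variables are fractional. Each move therefore adds only polynomially many bits to a common denominator of $X$. Exact sampling with rational probabilities takes expected polynomial time, and running times are understood in this sense.
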